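\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic,float}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Gradient-Type Methods for Random Trigonometric Systems: Second-Order Polyak-\L ojasiewicz Condition and the Threshold for Spurious Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Second-Order PL-Condition for Trigonometric Systems}
\institute{}
\maketitle

\begin{abstract}
The success of gradient methods on underdetermined nonlinear systems is usually explained by the Polyak-\L ojasiewicz condition. Recently, adaptive methods built on this condition were tested in \cite{KSA} on the Fletcher-Powell system $A\sin x+B\cos x=E$ of $m$ equations in $n$ unknowns. However, its least-squares objective $f$ is periodic and cannot satisfy the condition. In this paper, for Gaussian coefficients and $n-m\geqslant C(\sqrt n+\|E\|^2/n)$, we prove that with high probability the inequality holds at every point once the negative part of the Hessian is added to the gradient. Its constant has order $(n-m)^2/n$, as for a linear Gaussian system. In particular, all local minima of $f$ are exact solutions. The required number of extra unknowns has the right order in expectation: below it, the expected number of spurious local minima is exponentially large. We also propose a method that uses only $\Delta$-inexact gradients, does not need $\Delta$, and converges linearly from any starting point to the usual level $O(\Delta^2/\mu)$.
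\end{abstract}

\section{Introduction}

Many large problems of machine learning and signal processing amount to solving $m$ nonlinear equations in $n>m$ unknowns. In practice, a first-order method is applied to the sum of squared residuals, and it often finds an exact solution although the objective is not convex.

The standard explanation is the Polyak-\L ojasiewicz condition (PL-condition) $\|\nabla f\|^2\geqslant2\mu(f-f^*)$, which gives a linear convergence rate without convexity \cite{Polyak,KNS}. It holds wherever the Jacobian of the system is uniformly non-degenerate \cite{NP}. For heavily over-parameterized models this has been verified in a ball around a random starting point, see for example \cite{OS,LZB}. Such results do not describe the objective outside this ball, and they do not apply when $m$ is close to $n$.

The PL-condition also controls the influence of errors. If the gradient is known with an additive error $\Delta$, then gradient descent with early stopping reaches the accuracy $O(\Delta^2/\mu)$ \cite{SKP}. In \cite{KSA}, Kuruzov, Stonyakin and Alkousa proposed a variant that adapts to $\Delta$ and applied it to the classical trigonometric system of Fletcher and Powell \cite{FP}. The method converged in all reported runs, but the PL-condition cannot be the reason. A non-constant periodic function attains its maximum, and the condition fails there.

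The complex version of the same system is known as unit-modulus least squares. For it, convergence to stationary points \cite{Tranter} and local linear convergence \cite{Vu} were proved. For a related model, Jiang and Yu \cite{JY} observed linear convergence from random starting points when $n$ is only slightly larger than $m$, and proved local convergence.

The closest rigorous result known to us is due to Montanari and Subag \cite{MS}. For random homogeneous polynomial systems on a sphere, with $n-m$ of order $\sqrt{n\log n}$, they proved a uniform negative bound on the least eigenvalue of the Hessian and solved the system by Hessian descent. We take from them the idea of finding negative curvature, uniformly in $x$, in the directions left free by the equations. In their model the second derivatives form a full Gaussian matrix. In ours they form a diagonal matrix, which has no negative direction with probability $2^{-n}$, so its randomness cannot support a union bound.

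In this paper, for the trigonometric system with Gaussian coefficients and right-hand side $E$, we prove that with high probability
\[
\|\nabla f(x)\|^2+\|[\nabla^2f(x)]_-\|_F^2\geqslant c\,\frac{(n-m)^2}{n}f(x)\qquad\forall x\in\R^n,
\]
as soon as $n-m\geqslant C(\sqrt n+\|E\|^2/n)$. Here $[\,\cdot\,]_-$ is the negative part of a matrix. The proof uses the randomness of the kernel of the Jacobian, and it avoids logarithmic losses by counting only almost critical points. We show that this inequality can replace the PL-condition in the theory of inexact gradient methods, up to a polynomial cost per iteration. We also show that $\sqrt n+\|E\|^2/n$ is the order at which the expected number of spurious local minima changes from exponentially large to exponentially small.

The paper has five sections after this introduction. In Sect.~\ref{basic} we state the problem and define the second-order PL-condition. Sect.~\ref{aux} contains estimates for random matrices, and in Sect.~\ref{main} we derive the main theorem from them. Sect.~\ref{method} deals with the method and its stopping rule. In Sect.~\ref{lower} we count spurious local minima.

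\section{Problem Statement and Basic Definitions}\label{basic}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $\one=(1,\dots,1)^\top$. For a symmetric matrix $H$, the matrix $[H]_-\succeq0$ is obtained by replacing each eigenvalue $\lambda$ with $\max\{-\lambda,0\}$. A vector or matrix is \emph{standard} if its entries are independent $N(0,1)$ variables.

\begin{definition}
A function $f\in C^2(\R^n)$ with minimal value $f^*$ satisfies the second-order PL-condition with constant $\mu>0$ if
\begin{equation}\label{PL2}
f(x)-f^*\leqslant\frac1{2\mu}\left(\|\nabla f(x)\|^2+\|[\nabla^2f(x)]_-\|_F^2\right)\qquad\forall x\in\R^n.
\end{equation}
\end{definition}

This is a quantitative form of the strict saddle property \cite{Ge}. It permits saddle points with values arbitrarily close to $f^*$, but every local minimum is global.

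Let $3\leqslant m<n$, $A,B\in\R^{m\times n}$ and $E\in\R^m$. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x)=\tfrac12\|r(x)\|^2,\quad r(x)=g(x)-E,\quad g(x)=A\sin x+B\cos x,
\end{equation}
where $\sin$ and $\cos$ act coordinatewise. We write
\[
k=n-m,\qquad q=\sqrt{k/n}.
\]

\begin{definition}
In the real model, $A$ and $B$ are independent standard matrices. In the complex model, $m$ is even, $B$ is standard and $A=\Omega B$, where $\Omega=\left(\begin{smallmatrix}0&-I\\ I&0\end{smallmatrix}\right)$.
\end{definition}

In the complex model, $g$ is the real form of $x\mapsto We^{\mathrm{i}x}$ for a complex Gaussian matrix $W$. Put
\[
U(x)=A\diag(\sin x)+B\diag(\cos x),\quad J(x)=A\diag(\cos x)-B\diag(\sin x).
\]
Then $J$ is the Jacobian of $g$, and
\begin{equation}\label{deriv}
g=U\one,\qquad\nabla f=J^\top r,\qquad\nabla^2f=J^\top J-\diag(U^\top r).
\end{equation}
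For fixed $x$, the matrices $U$ and $J$ are standard. They are independent in the real model, and $J=\Omega U$ in the complex one. For all $x$ and all $\rho\in\R^m$,
\begin{equation}\label{Rj}
(U^\top\rho)_j^2+(J^\top\rho)_j^2=(A^\top\rho)_j^2+(B^\top\rho)_j^2=:R_j(\rho)^2,\qquad R_j(\rho)\geqslant0.
\end{equation}
If $\|(A|B)\|\leqslant\Lambda$, then $\|U\|,\|J\|\leqslant\Lambda$ and
\begin{equation}\label{lip}
\|U(x)-U(x')\|,\ \|J(x)-J(x')\|\leqslant\Lambda\|x-x'\|_\infty.
\end{equation}
Note that for any $\rho$ one can choose each $x_j$ so that $(J^\top\rho)_j=0$. Thus the Jacobian degenerates somewhere for all $A,B$, and the estimate of $\mu$ suggested in \cite[Sect.~5.3]{KSA} cannot hold globally.

We use the following known facts \cite{Ver,Meckes}. The unit sphere of $\R^m$ has a $\delta$-net with at most $(3/\delta)^m$ points, for $\delta\leqslant1$. A $1$-Lipschitz function of a standard vector has variance at most $1$ and exceeds its mean by $y$ with probability at most $e^{-y^2/2}$. A standard $u\times v$ matrix has expected norm at most $\sqrt u+\sqrt v$. Finally, if $O$ is uniform on $SO(N)$, $N\geqslant3$, and $F$ is $b$-Lipschitz in the Frobenius norm, then for an absolute $c_0>0$
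\begin{equation}\label{haar}
\mathbb P\big(|F(O)-\Ex F(O)|>y\big)\leqslant2\exp(-c_0Ny^2/b^2).
\end{equation}

\section{Auxiliary Estimates for Random Matrices}\label{aux}

From now on, $\Lambda=7\sqrt n$.

\begin{lemma}\label{global}
There is an absolute $a\in(0,1)$ such that in both models, with probability at least $1-3e^{-3n}$, we have $\|(A|B)\|\leqslant\Lambda$, and for every unit vector $\rho$ at least $3n/16$ indices satisfy $R_j(\rho)\geqslant a$.
\end{lemma}

\begin{proof}
Each of $\|A\|,\|B\|$ exceeds $(2+\sqrt6)\sqrt n$ with probability at most $e^{-3n}$. This gives the first claim.

For fixed $\rho$, the vector $(A^\top\rho,B^\top\rho)$ is standard (in the complex model, because $\Omega\rho\perp\rho$). So the probability that more than $3n/4$ indices have $R_j(\rho)<2a$ is at most $2^n(2a^2)^{3n/4}$. An $(a/28)$-net has at most $(84/a)^n$ points, and the product of these two numbers is at most $e^{-3n}$ for small $a$. Moving $\rho$ to the nearest net point changes the vector $(R_j)_j$ by at most $a\sqrt n/4$ in norm. Hence at most $n/16$ entries change by more than $a$. \qed
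\end{proof}

The next lemma is a rectangular version of an estimate of Szarek \cite{Szarek}. We give a short proof.

\begin{lemma}\label{sing}
Let $G$ be a standard $p\times(p+d)$ matrix with $p\leqslant n$, $d\geqslant2$ and singular values $\sigma_1\leqslant\dots\leqslant\sigma_p$. Then
$\mathbb P\big(\sigma_i\leqslant i/(e^2\sqrt n)\big)\leqslant e^{-i(d-1)}$.
\end{lemma}

\begin{proof}
Let $Z$ be the sum of the principal $i\times i$ minors of $(GG^\top)^{-1}$. It is the $i$-th elementary symmetric function of the eigenvalues, so $Z\geqslant\sigma_i^{-2i}$. By Jacobi's identity and Gram-Schmidt orthogonalization, each minor is distributed as $1/(\chi^2_{d+1}\cdots\chi^2_{d+i})$ with independent factors. For $\ell=\lfloor d/2\rfloor$ we have $\Ex(\chi^2_{d+j})^{-\ell}=\prod_{u=1}^\ell(d+j-2u)^{-1}\leqslant j^{-\ell}$. Minkowski's inequality gives
\[
(\Ex Z^\ell)^{1/\ell}\leqslant\binom pi\frac1{i!}\leqslant\Big(\frac{e^2n}{i^2}\Big)^i.
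\]
By Markov's inequality, the probability in question is at most $e^{-2i\ell}$. \qed
\end{proof}

The third lemma finds positive directions of a diagonal form in a random kernel. Its part (c) will allow us to perturb the kernel.

\begin{lemma}\label{key}
There is an absolute $\gamma\in(0,1)$ such that for every $\theta\in(0,\frac1{10})$ there are $K,C_\theta,c_\theta>0$ with the following property. Let $k\geqslant C_\theta\sqrt n$, $s=\lceil\theta k\rceil$ and $n/2\leqslant N\leqslant n$. Let $G$ be a standard $p\times N$ matrix with $p\geqslant1$ and $d=N-p\in[k/2,2k]$. Let $T$ be a fixed diagonal $N\times N$ matrix with at least $n/8$ entries of modulus at least $a/2$, and
\[
\tr T=0,\qquad\|T\|_F\leqslant21\sqrt n,\qquad\|T\|\leqslant21\sqrt{n/s}.
\]
Put $\tau=s/(e^2\sqrt n)$ and $|u|^2=\|u\|^2+\|Gu\|^2/\tau^2$. Then, with probability at least $1-e^{-c_\theta k^2}$:
\begin{enumerate}
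\item[(a)] fewer than $s$ of the $p$ singular values of $G$ are at most $\tau$;
\item[(b)] there is a subspace $V\subset\ker G$ with $\dim V\geqslant\gamma k$ on which $h^\top Th\geqslant\gamma q\|h\|^2$;
\item[(c)] there is a subspace $Z\subset\R^N$ of codimension at most $s$ such that $|u^\top Tv|\leqslant Kq\,|u|\,|v|$ for all $u\in Z$ and $v\in\R^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an event \emph{likely} if it fails with probability at most $e^{-ck^2}$ whenever $k/\sqrt n$ is large enough, with constants depending only on $\theta$.

\emph{Step 1: concentration.} Let $O$ be uniform on $SO(N)$. Fix $D$ with $0\preceq D\preceq I$ and $\|D\|_F^2\leqslant3k$, and put $X=DO^\top TOD$. In any orthonormal basis, the diagonal entries of $O^\top TO$ have second moment $2\|T\|_F^2/(N(N+2))$, because $\tr T=0$. By symmetry, the other entries have second moment at most $\|T\|_F^2/(N(N-1))$. Using an eigenbasis of $D$, we get
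\begin{equation}\label{second}
\Ex\|X\|_F^2\leqslant2\|T\|_F^2\|D\|_F^4/N^2\leqslant C_1kq^2
\end{equation}
with an absolute $C_1$. Let $\varphi:\R\to[0,1]$ be $(b/q)$-Lipschitz, and let $b,y>0$ depend only on $\theta$. We claim that the event
\begin{equation}\label{conc}
|\tr\varphi(X)-\Ex\tr\varphi(X)|\leqslant yk
\end{equation}
is likely.

The function $\|TOD\|_F$ is $\|T\|$-Lipschitz, and its mean square is $\|T\|_F^2\|D\|_F^2/N\leqslant52^2k$. By \eqref{haar}, the set $\mathcal O=\{\|TOD\|_F\leqslant60\sqrt k\}$ is likely. For $O,O'\in\mathcal O$,
\[
\|X(O)-X(O')\|_*\leqslant\big(\|TOD\|_F+\|TO'D\|_F\big)\|O-O'\|_F\leqslant120\sqrt k\,\|O-O'\|_F.
\]
The $\ell_1$ distance between the ordered spectra of two symmetric matrices is at most the nuclear norm of their difference. Hence $\tr\varphi(X)$ is $120b\sqrt n$-Lipschitz on $\mathcal O$. Extend it from $\mathcal O$ to $SO(N)$ with the same Lipschitz constant and with values in $[0,N]$. The mean changes by at most $N\,\mathbb P(\mathcal O^c)\leqslant yk/2$. Applying \eqref{haar} to the extension proves the claim.

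\emph{Step 2: parts (a) and (c).} By Lemma~\ref{sing}, it is likely that $\sigma_i>i/(e^2\sqrt n)$ for all $i$ with $s\leqslant i\leqslant p$. This gives (a). It also shows that $D=(I+G^\top G/\tau^2)^{-1/2}$ satisfies
\[
\|D\|_F^2\leqslant d+s+\sum_{i>s}s^2/i^2\leqslant3k.
\]
The matrix $G$ has the same law as $GO^\top$ with an independent $O$. So, given the singular values of $G$, the spectrum of $DTD$ is distributed as that of $X$ in Step 1.

Let $\varphi$ vanish on $[-Kq/2,Kq/2]$, equal $1$ outside $(-Kq,Kq)$, and be linear in between. By \eqref{second}, $\Ex\tr\varphi(X)\leqslant4C_1k/K^2=\theta k/2$ for a suitable $K$. By \eqref{conc}, it is likely that at most $s$ eigenvalues of $DTD$ exceed $Kq$ in modulus. Let $Z_0$ be the span of the remaining eigenvectors. Since $|u|=\|D^{-1}u\|$, the space $Z=DZ_0$ satisfies (c).

\emph{Step 3: part (b).} Now let $D$ be the projection onto $\ker G$. As before, the spectrum of $DTD$ is distributed as that of $X$. Up to zeros, this is the spectrum of $W^\top TW$, where $W$ is a uniform $N\times d$ matrix with orthonormal columns. Let us show that
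\begin{equation}\label{first}
\Ex\|X\|_*\geqslant c_1kq
\end{equation}
with an absolute $c_1>0$.

A standard $N\times d$ matrix $\Gamma$ equals $W(\Gamma^\top\Gamma)^{1/2}$ with independent factors. Therefore $\Ex\|\Gamma^\top T\Gamma\|_*\leqslant\Ex\|\Gamma\|^2\,\Ex\|X\|_*\leqslant5n\,\Ex\|X\|_*$. Take two disjoint blocks $\Gamma_1,\Gamma_2$ of $\ell=\lfloor k/8\rfloor$ columns of $\Gamma$. Given $\Gamma_1$, the submatrix $\Gamma_1^\top T\Gamma_2$ of $\Gamma^\top T\Gamma$ is distributed as $MY$, where $M=(\Gamma_1^\top T^2\Gamma_1)^{1/2}$ and $Y$ is a standard $\ell\times\ell$ matrix. We have $\|MY\|_*\geqslant\tr(M(YY^\top)^{1/2})$, and $\Ex(YY^\top)^{1/2}$ is a multiple of $I$. Thus
\[
\Ex\|\Gamma^\top T\Gamma\|_*\geqslant\frac1\ell\,\Ex\|T\Gamma_1\|_*\,\Ex\|Y\|_*\geqslant\frac a{2\ell}\,\Ex\|\Gamma_3\|_*\,\Ex\|Y\|_*,
\]
where $\Gamma_3$ consists of $\lceil n/8\rceil$ rows of $\Gamma_1$ with $|T_{jj}|\geqslant a/2$. A standard $u\times v$ matrix with $u\geqslant v$ has expected nuclear norm at least $v\sqrt u/4$, because
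$uv/2\leqslant(\Ex\|\cdot\|_F)^2\leqslant\Ex\|\cdot\|_*\,\Ex\|\cdot\|$. This proves \eqref{first}.

Since $\Ex\tr X=0$, the expected sum of the positive eigenvalues is at least $c_1kq/2$. Those not exceeding $c_1q/8$ contribute at most $c_1kq/4$, as the rank is at most $2k$. Let $\nu$ be the number of the others. By the Cauchy-Schwarz inequality and \eqref{second}, $c_1kq/4\leqslant(C_1kq^2\,\Ex\nu)^{1/2}$.

Put $\gamma=\min\{\frac12,\frac{c_1}{16},\frac{c_1^2}{32C_1}\}$, which does not depend on $\theta$. Let $\varphi$ vanish below $\gamma q$, equal $1$ above $2\gamma q$, and be linear in between. Then $\Ex\tr\varphi(X)\geqslant\Ex\nu\geqslant2\gamma k$. By \eqref{conc}, it is likely that at least $\gamma k$ eigenvalues of $DTD$ exceed $\gamma q$. Their eigenvectors span $V$. \qed
\end{proof}

\section{Second-Order PL-Condition for the Trigonometric System}\label{main}

In this section, we pass from a fixed point to all points at once. The argument covers both models. Take $\theta=(\gamma/1000)^2$, and take $s,\tau,K$ from Lemma~\ref{key}. Put
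\[
\delta=\beta k/n,\qquad\eta=\Lambda\delta/\tau\leqslant52\beta/\theta,
\]
where the absolute constant $\beta>0$ is so small that
\begin{equation}\label{beta}
\beta\leqslant\min\{\theta,a/200\},\qquad\eta\leqslant1/3,\qquad9K\eta\leqslant\gamma/4.
\end{equation}
We assume that, for a sufficiently large absolute constant $C$,
\begin{equation}\label{cond}
k\geqslant C\left(\sqrt n+\|E\|^2/n\right).
\end{equation}
In particular, $n$ is large, $\|E\|\leqslant\theta\sqrt{nk}$, $s\leqslant2\theta k\leqslant n/32$ and $3s+6\leqslant\gamma k/2$.

\subsection{Exceptional Points of a Net}

Take the product of a $\delta$-net of the torus $(\R/2\pi\mathbb Z)^n$ in the norm $\|\cdot\|_\infty$ and a $\delta$-net of the unit sphere of $\R^m$. It has at most $(4/\delta)^n(3/\delta)^m$ points.

Fix a net point $(x',\rho')$ and write $U'=U(x')$, $J'=J(x')$ and $t'=U'^\top\rho'$. Choose an $(m-2)\times m$ matrix $Q$ with orthonormal rows orthogonal to $\rho'$, and in the complex model also to $\Omega\rho'$. With an auxiliary independent standard vector $\xi\in\R^{m-2}$, put
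\[
G=QJ'\left(I-\tfrac1n\one\one^\top\right)+\tfrac1{\sqrt n}\xi\one^\top.
\]
Then $Gh=QJ'h$ for $h\perp\one$. Moreover,
\begin{equation}\label{indep}
t',\quad J'^\top\rho',\quad Qg(x')/\sqrt n,\quad G\quad\text{are independent and standard.}
\end{equation}
In the real model this is immediate. In the complex model, $t'$, $J'^\top\rho'=-U'^\top\Omega\rho'$ and $QU'$ are independent. Also $QJ'=(Q\Omega Q^\top)QU'$ with an orthogonal first factor, and $Qg(x')=QU'\one$ is independent of the restriction of $QU'$ to $\one^\perp$.

Call $t'$ \emph{admissible} if $\|t'\|\leqslant\Lambda$ and at least $n/8$ indices satisfy $a/2\leqslant|t'_j|\leqslant\Lambda/\sqrt s$. In this case, let $S_0$ consist of the first $\lceil n/8\rceil$ such indices, and define
\[
S=\{j:|t'_j|\leqslant\Lambda/\sqrt s\},\quad\lambda=\frac{\sum_{j\in S}t'_j}{|S\setminus S_0|},\quad T=\diag\big(t'_j-\lambda1_{\{j\notin S_0\}}\big)_{j\in S}.
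\]
We have $|S|\geqslant n-s$, $|S\setminus S_0|\geqslant n/2$ and $|\lambda|\leqslant14$. Hence $T$ and the matrix $G_S$, formed by the columns of $G$ in $S$, satisfy the assumptions of Lemma~\ref{key}.

Call the net point \emph{exceptional} if $t'$ is admissible and one of the conclusions (a)--(c) fails for $(T,G_S)$. This event has probability at most $e^{-c_\theta k^2}$. By \eqref{indep}, it and the two events
\begin{equation}\label{near}
\|J'^\top\rho'\|\leqslant15\delta\sqrt n,\qquad\|Q(g(x')-E)\|\leqslant15\delta n
\end{equation}
are mutually independent. For a standard $\zeta\in\R^p$ and any $z\in\R^p$,
\[
\mathbb P\big(\|\zeta-z\|\leqslant15\delta\sqrt n\big)\leqslant e^{113n}\,\Ex e^{-\|\zeta-z\|^2/(2\delta^2)}\leqslant e^{113n}\delta^p.
\]
So the probability that some exceptional net point satisfies \eqref{near} is at most
\begin{equation}\label{union}
(4/\delta)^n(3/\delta)^m\,e^{226n}\delta^{n+m-2}\,e^{-c_\theta k^2}\leqslant\delta^{-2}e^{229n-c_\theta k^2}\leqslant e^{-3n}.
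\end{equation}
The powers of $\delta$ cancel here up to $\delta^{-2}$, which is why \eqref{cond} contains no logarithm.

\subsection{Negative Curvature at Almost Critical Points}

Assume now that the conclusion of Lemma~\ref{global} holds and that no exceptional net point satisfies \eqref{near}. This has probability at least $1-4e^{-3n}\geqslant1-e^{-2n}$.

Take any $x$ with $r=r(x)\ne0$, and put $\rho=r/\|r\|$, $J=J(x)$ and $t=U(x)^\top\rho$. If $\|J^\top\rho\|>\delta\sqrt n$, then
\begin{equation}\label{case1}
\|\nabla f(x)\|^2\geqslant\beta^2\frac{k^2}n\|r\|^2.
\end{equation}
Suppose instead that $\|J^\top\rho\|\leqslant\delta\sqrt n$, and let $(x',\rho')$ be the nearest net point. By \eqref{lip},
\[
\|t-t'\|\leqslant2\Lambda\delta,\quad\|J^\top\rho-J'^\top\rho'\|\leqslant2\Lambda\delta,\quad\|g(x)-g(x')\|\leqslant7\delta n.
\]
Also $\|Qr\|=\|r\|\,\|Q(\rho-\rho')\|\leqslant8\delta n$. Thus \eqref{near} holds, and the net point is not exceptional.

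By \eqref{near} and \eqref{beta}, at most $n/32$ entries of $J'^\top\rho'$ exceed $a/2$ in modulus. At most $s\leqslant n/32$ entries of $t'$ exceed $\Lambda/\sqrt s$ in modulus. Hence $t'$ is admissible by \eqref{Rj} and Lemma~\ref{global}, and (a)--(c) hold for $(T,G_S)$.

By \eqref{deriv}, $\sum_jt_j=\langle\rho,g(x)\rangle=\|r\|+\langle\rho,E\rangle\geqslant-\theta\sqrt{nk}$. Therefore
\[
\sum_{j\in S}t'_j\geqslant-\theta\sqrt{nk}-14\delta n-\Lambda\sqrt s\geqslant-25\sqrt{\theta nk},
\]
which gives
\begin{equation}\label{lambda}
\lambda\geqslant-50\sqrt\theta\,q=-\gamma q/20.
\end{equation}

The matrix $G_S-QJ'_S$ has rank at most one. By (a), at least $m-2-s$ singular values of $QJ'_S$, and hence of $J'_S$, exceed $\tau$. Since $\|J_S-J'_S\|\leqslant\eta\tau$, at most $s+2$ singular values of $J_S$ lie in $(0,\tau/2]$.

We identify $\R^S$ with the vectors in $\R^n$ supported on $S$. For $h\in V$, let $\hat h$ be the orthogonal projection of $h$ onto $\ker J_S$, and let $u=h-\hat h$. We impose the following linear conditions on $h$:
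\begin{enumerate}
\item $h\perp\one$, $\hat h\perp\one$ and $(I-Q^\top Q)J'h=0$;
\item $h$ is orthogonal to the right singular vectors of $J_S$ with singular values in $(0,\tau/2]$;
\item $u\in Z$;
\item $\hat h_j=0$ whenever $|t_j-t'_j|>2\Lambda\delta/\sqrt s$.
\end{enumerate}
There are at most $3s+6$ of them, so they define a subspace $V'\subset V$ of dimension at least $\gamma k/2$.

Let $h\in V'$. Condition 1 and $Gh=0$ give $J'h=0$, so $\|Ju\|=\|Jh\|\leqslant\eta\tau\|h\|$. By condition 2, $\|u\|\leqslant2\eta\|h\|$. In particular, $h\mapsto\hat h$ is injective on $V'$. Further, $Gu=-QJ'\hat h=Q(J-J')\hat h$, so $\|Gu\|\leqslant\eta\tau\|h\|$. In the norm of Lemma~\ref{key}, we obtain $|u|\leqslant3\eta\|h\|$ and $|h+\hat h|=|2h-u|\leqslant3\|h\|$. By (b), (c) and condition 3,
\[
\hat h^\top T\hat h=h^\top Th-u^\top T(h+\hat h)\geqslant(\gamma-9K\eta)q\|h\|^2\geqslant\tfrac34\gamma q\|\hat h\|^2.
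\]
Since $2\Lambda\delta/\sqrt s\leqslant14\beta q/\sqrt\theta\leqslant\gamma q/20$, condition 4 and \eqref{lambda} give
$\sum_jt_j\hat h_j^2\geqslant\frac12\gamma q\|\hat h\|^2$. As $J\hat h=0$, formula \eqref{deriv} yields
\[
\hat h^\top\nabla^2f(x)\hat h\leqslant-\tfrac12\gamma q\|r\|\,\|\hat h\|^2
\]
on a subspace of dimension at least $\gamma k/2$. By the min-max principle,
\begin{equation}\label{case2}
\|[\nabla^2f(x)]_-\|_F^2\geqslant\frac{\gamma^3}8\cdot\frac{k^2}n\|r\|^2.
\end{equation}

So \eqref{case1} or \eqref{case2} holds at every $x$. The periodic function $f$ has a minimizer, and both left-hand sides vanish there. Hence $f^*=0$.

Finally, the definition of an exceptional point does not involve $E$. If $k\geqslant C\sqrt{n\log n}$, then the probability that the net has any exceptional point is at most $(12/\delta^2)^ne^{-c_\theta k^2}\leqslant e^{-3n}$. This replaces \eqref{union} for all $E$ at once. We have proved the following result.

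\begin{theorem}\label{thmPL}
There are absolute constants $C,c>0$ such that the following holds in both models.
\begin{enumerate}
\item Let $E$ be fixed and $n-m\geqslant C(\sqrt n+\|E\|^2/n)$. Then, with probability at least $1-e^{-2n}$, we have $f^*=0$, and $f$ satisfies the second-order PL-condition \eqref{PL2} with
\[
\mu=c\,\frac{(n-m)^2}n.
\]
\item If $n-m\geqslant C\sqrt{n\log n}$, then with the same probability this conclusion holds simultaneously for all $E$ with $\|E\|^2\leqslant n(n-m)/C$.
\end{enumerate}
\end{theorem}

\begin{remark}
A linear system with a standard $m\times n$ matrix has a PL constant of order $(\sqrt n-\sqrt m)^2$, which is the order of our $\mu$.
\end{remark}

\begin{remark}
In part 2, $E$ may depend on $A$ and $B$. For the usual test instance $E=g(x_*)$ with a fixed $x_*$, the ratio $\|E\|^2/n$ is a $\chi^2_m$ variable. So this instance is covered when $m/n$ is below an absolute constant.
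\end{remark}

For small $m/n$, a simpler argument extends the inequality almost to the boundary of solvability.

\begin{proposition}\label{small}
For every $\varepsilon\in(0,1)$ there are $\alpha_\varepsilon,c_\varepsilon>0$ such that, for $m\leqslant\alpha_\varepsilon n$ and large $n$, the following holds with probability at least $1-e^{-c_\varepsilon n}$. For every $E$ with $\|E\|\leqslant(\sqrt{\pi/2}-\varepsilon)n$, we have $f^*=0$ and \eqref{PL2} holds with $\mu=c_\varepsilon n$. For every $E$ with $\|E\|\geqslant(\sqrt{\pi/2}+\varepsilon)n$, the system has no solution.
\end{proposition}

\begin{proof}
For a fixed unit $\rho$, the sum $\sum_jR_j(\rho)$ deviates from its mean $n\sqrt{\pi/2}$ by more than $\varepsilon n/8$ with probability at most $2e^{-\varepsilon^2n/128}$. When $\|(A|B)\|\leqslant\Lambda$, this sum is $7n$-Lipschitz in $\rho$. For small $\alpha_\varepsilon$, an $(\varepsilon/56)$-net shows that, with the stated probability, the deviation is at most $\varepsilon n/4$ for all $\rho$. Since $\langle\rho,g(x)\rangle\leqslant\sum_jR_j(\rho)$, the second claim follows.

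For the first claim, define $\rho$ and $t$ as above. If $\|J^\top\rho\|>\varepsilon\sqrt n/4$, the gradient term suffices. Otherwise \eqref{Rj} gives $\sum_j|t_j|\geqslant(\sqrt{\pi/2}-\varepsilon/2)n$. Together with $\sum_jt_j\geqslant-\|E\|$, this shows that the positive entries of $t$ sum to at least $\varepsilon n/4$. As $\|t\|\leqslant\Lambda$, at least $(\varepsilon/56)^2n$ entries are at least $\varepsilon/8$. The vectors of $\ker J$ supported on these indices form a subspace of dimension at least $(\varepsilon/56)^2n-m$. On it, $h^\top\nabla^2f(x)h\leqslant-\varepsilon\|r\|\|h\|^2/8$, and we conclude as in \eqref{case2}. \qed
\end{proof}

\section{Gradient Descent with Curvature Steps and an Unknown Noise Level}\label{method}

Let us show how \eqref{PL2} replaces the PL-condition when only an inexact gradient is available:
\[
\|\widetilde\nabla f(x)-\nabla f(x)\|\leqslant\Delta.
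\]
The errors may depend on the whole past of the method. In this section $A,B,E$ are fixed, $\|(A|B)\|\leqslant\Lambda$, $f^*=0$, and \eqref{PL2} holds with $\mu\leqslant L$, where
\[
L=8\Lambda^2+\Lambda R,\qquad R=\Lambda\sqrt n+\|E\|\geqslant\max_x\|r(x)\|.
\]
By \eqref{deriv}, the gradient of $f$ is $L$-Lipschitz. There is a similar bound in which a covariance matrix plays the role of the step.

\begin{lemma}\label{gauss}
If $\xi\sim N(0,\Sigma)$, then
$\Ex f(x+\xi)\leqslant f(x)+\frac12\langle\nabla^2f(x),\Sigma\rangle+\frac L8\|\Sigma\|_F^2$.
\end{lemma}

\begin{proof}
We have $r(x+\xi)=r+U(\cos\xi-\one)+J\sin\xi$. By the symmetry of $\xi$,
\[
\Ex f(x+\xi)=f(x)+\langle U^\top r,\Ex\cos\xi-\one\rangle+\tfrac12\Ex\|U(\cos\xi-\one)\|^2+\tfrac12\Ex\|J\sin\xi\|^2.
\]
Put $v_j=\Sigma_{jj}$. Since $\Ex\cos\xi_j=e^{-v_j/2}$, the second term is at most $-\frac12\sum_j(U^\top r)_jv_j+\frac18\Lambda R\|\Sigma\|_F^2$. Since $1-\cos y\leqslant y^2/2$, the third term is at most $\frac38\Lambda^2\|\Sigma\|_F^2$.

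For the last term, write $\sin\xi=D\xi+w$ with $D=\diag(e^{-v_j/2})$. Gaussian integration by parts shows that $w$ is uncorrelated with $\xi$, and $\Ex w_j^2=e^{-v_j}(\sinh v_j-v_j)\leqslant v_j^2/12$. Also $\|D\Sigma D-\Sigma\|_*\leqslant2\|D-I\|_F\|\Sigma\|_F\leqslant\|\Sigma\|_F^2$. So the last term is at most $\frac12\langle J^\top J,\Sigma\rangle+\frac{13}{24}\Lambda^2\|\Sigma\|_F^2$. It remains to add these bounds and use \eqref{deriv}. \qed
\end{proof}

The Hessian can be recovered from inexact gradients with an error that does not grow with $n$. For $w\in\{-1,1\}^n$, the function $\psi(y)=\nabla f(x+yw)$ is a trigonometric polynomial of degree at most $2$. Therefore
\begin{equation}\label{riesz}
\nabla^2f(x)w=\tfrac{2+\sqrt2}4\big(\psi(\tfrac\pi4)-\psi(-\tfrac\pi4)\big)-\tfrac{2-\sqrt2}4\big(\psi(\tfrac{3\pi}4)-\psi(-\tfrac{3\pi}4)\big).
\end{equation}
This is the interpolation formula of M.~Riesz, also known as a parameter-shift rule \cite{Wierichs}; it suffices to check it for $\sin y$ and $\sin2y$. With inexact gradients, its error is at most $2\Delta$.

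Let $W$ consist of $n$ rows of a Sylvester-Hadamard matrix of order $p$, where $n\leqslant p<2n$, so that $WW^\top=pI$. Apply \eqref{riesz} with inexact gradients to each column of $W$, and collect the results in a matrix $Y$. Let $\widetilde H(x)$ be the symmetric part of $YW^\top/p$. Then
\begin{equation}\label{herr}
\|\widetilde H(x)-\nabla^2f(x)\|_F\leqslant\tfrac1p\cdot2\Delta\sqrt p\cdot\|W\|=2\Delta.
\end{equation}

\begin{algorithm}[H]
\caption{Gradient Descent with Curvature Steps.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $L$.
\FOR{$i=0,1,\dots$}
\STATE Compute $\tilde g_i=\widetilde\nabla f(x_i)$, $P_i=[\widetilde H(x_i)]_-$ and $\omega_i=(\|\tilde g_i\|^2+\|P_i\|_F^2)^{1/2}$.
\STATE If $\|\tilde g_i\|\geqslant\|P_i\|_F$, set $x_{i+1}=x_i-\tilde g_i/L$.
\STATE Otherwise, draw $\xi_i\sim N(0,2P_i/L)$ and set $x_{i+1}=x_i+\xi_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

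One iteration uses at most $8n$ inexact gradients and no function values. Write $f_i=f(x_i)$, and let $\Ex_i$ be the expectation over $\xi_i$. For a gradient step, smoothness gives
\[
f_{i+1}\leqslant f_i-\frac{\|\tilde g_i\|^2}{2L}+\frac{\Delta\|\tilde g_i\|}L\leqslant f_i-\frac{\|\tilde g_i\|^2}{4L}+\frac{\Delta^2}L.
\]
For a curvature step, Lemma~\ref{gauss} and \eqref{herr} give
\[
\Ex_if_{i+1}\leqslant f_i-\frac{\|P_i\|_F^2}{2L}+\frac{2\Delta\|P_i\|_F}L\leqslant f_i-\frac{\|P_i\|_F^2}{4L}+\frac{4\Delta^2}L.
\]
The quantity $\|[H]_-\|_F$ is the distance from $H$ to the positive semidefinite cone, so it is $1$-Lipschitz in $H$. Using also \eqref{PL2}, in both cases we obtain
\begin{equation}\label{step}
\Ex_if_{i+1}\leqslant f_i-\frac{\omega_i^2}{8L}+\frac{4\Delta^2}L,\qquad\mu f_i\leqslant\omega_i^2+5\Delta^2.
\end{equation}
Hence $\Ex f_{i+1}\leqslant(1-\frac\mu{8L})\Ex f_i+\frac{37\Delta^2}{8L}$.

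As in \cite{SKP}, one may also stop early, here as soon as $\omega_i\leqslant8\Delta$. If $\omega_i>8\Delta$, then \eqref{step} gives
\[
0\leqslant\Ex_if_{i+1}\leqslant f_i-\frac{\omega_i^2}{16L}\leqslant\Big(1-\frac\mu{18L}\Big)f_i,
\]
and in particular $f_i>4\Delta^2/L$. By Markov's inequality, the probability that $\omega_0,\dots,\omega_N$ all exceed $8\Delta$ is at most $\frac{Lf_0}{4\Delta^2}e^{-\mu N/(18L)}$. We arrive at the following result.

\begin{theorem}\label{thmAlg}
On the event of Theorem~\ref{thmPL}, we have $L/\mu=O(n^{5/2}/(n-m)^2)$. For every $x_0$, every $\Delta\geqslant0$ and every $N$, the iterates of Algorithm~\ref{alg} satisfy
\[
\Ex f(x_N)\leqslant\Big(1-\frac\mu{8L}\Big)^Nf(x_0)+\frac{37\Delta^2}\mu.
\]
Moreover, let $\Delta>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the criterion $\omega_i\leqslant8\Delta$ holds for some
\[
i\leqslant N_*=\left\lceil\frac{18L}\mu\log\Big(1+\frac{Lf(x_0)}{4\alpha\Delta^2}\Big)\right\rceil,
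\]
and every iterate at which it holds satisfies $f(x_i)\leqslant69\Delta^2/\mu$.
\end{theorem}

\begin{remark}
The algorithm uses neither $\mu$ nor $\Delta$. If $\Delta$ is unknown, one returns the iterate with the least $\omega_i$. By \eqref{step}, it has the same guarantee in every run of at least $N_*$ steps.
\end{remark}

\begin{remark}
On the same event, ordinary gradient descent with exact gradients and a constant step-size below $1/L$ converges to a solution from almost every $x_0$. Indeed, $f$ is analytic on a compact torus, so the iterates converge to a critical point \cite{AMA}. The starting points whose limit has a negative Hessian eigenvalue form a null set \cite{Lee}. By \eqref{PL2}, every other critical point is a solution.
\end{remark}

\section{Spurious Local Minima below the Threshold}\label{lower}

In this section, we consider the real model with a fixed $E$ such that $\|E\|\leqslant n/2$. Let $\mathcal N$ be the number of points of the torus at which $f>0$, $\nabla f=0$ and $\nabla^2f\succ0$.

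Each such point gives a non-singular solution of $2n$ quadratic equations in $(\cos x,\sin x)$. By B\'ezout's theorem, $\mathcal N\leqslant4^n$. Under condition \eqref{cond}, Theorem~\ref{thmPL} therefore gives $\Ex\mathcal N\leqslant4^ne^{-2n}\leqslant e^{-n/2}$.

Now assume that $k\leqslant c'(\sqrt n+\|E\|^2/n)$, where $c'$ is a small absolute constant, and that $n$ is large. Put $d=k+1$ and $\lambda=\sqrt{d/n}$.

\subsection{A Formula for the Expected Number of Minima}

As is usual for random landscapes \cite{ABC}, we use the Kac-Rice formula \cite[Chap.~6]{AW}. It states that for a smooth Gaussian field $F$ between spaces of equal dimension, with non-degenerate densities $p_{F(z)}$, and for an open set $\mathcal U$ of matrices, the expected number of zeros with $F'\in\mathcal U$ equals
\[
\int p_{F(z)}(0)\,\Ex\big[|\det F'(z)|\,1_{\{F'(z)\in\mathcal U\}}\,\big|\,F(z)=0\big]\,\mathrm dz.
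\]
We apply it to $F(x,y)=(J(x)^\top y,\ r(x)-y)$ with $y\ne0$. Its zeros correspond to the critical points with $f>0$, and at a zero $|\det F'|=|\det\nabla^2f|$.

Write $y=\varepsilon\rho$ with $\|\rho\|=1$. The two components of $F$ are independent, with laws $N(0,\varepsilon^2I)$ and $N(-E-y,nI)$. Given $F=0$, the Hessian is distributed as
\[
H=G^\top G-\varepsilon\diag(t),\qquad t_j=\zeta_j-\bar\zeta+\frac{\varepsilon+\langle\rho,E\rangle}n.
\]
Here $G\in\R^{(m-1)\times n}$ and $\zeta\in\R^n$ are independent and standard, and $\bar\zeta$ is the average of the entries of $\zeta$. Thus
\begin{equation}\label{KR}
\Ex\mathcal N=\frac{(2\pi)^{n/2}}{(2\pi n)^{m/2}}\int_{\|\rho\|=1}\int_0^\infty\varepsilon^{-d}e^{-\frac{\|E+\varepsilon\rho\|^2}{2n}}\,\Ex\big[\det H\;1_{\{H\succ0\}}\big]\,\mathrm d\varepsilon\,\mathrm d\rho.
\end{equation}

We keep only $\varepsilon\leqslant n^{-3}$ and the cap $\langle\rho,E\rangle\leqslant-\|E\|/2$. The area of this cap is at least $(2\pi e/n)^{m/2}(3/4)^{n/2}e^{-o(n)}$, and the exponential in \eqref{KR} is at least $e^{-n/8-o(n)}$. We also keep only those $\zeta$ for which
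\begin{equation}\label{zeta}
\|\zeta\|_\infty\leqslant4,\qquad\sum_j|\zeta_j-\bar\zeta|\geqslant n/2.
\end{equation}
Since $\mathbb P(|\zeta_1|>4)<10^{-4}$, the law of large numbers for the truncated variables shows that \eqref{zeta} has probability at least $e^{-n/1000}$. Under these restrictions, $\|t\|_\infty\leqslant9$.

\subsection{Estimating the Integrand}

Fix such $\varepsilon,\rho,\zeta$. We first show that, with probability at least $e^{-n/100}$,
\begin{equation}\label{definite}
\sum_jt_jh_j^2\leqslant-\lambda\|h\|^2\qquad\forall h\in\ker G.
\end{equation}
The space $\ker G$ is distributed as the range of a standard $n\times d$ matrix $\Gamma$, with rows $z_j$. For $\eta\in[0,1]$, let $\Gamma_\eta$ be obtained from $\Gamma$ by multiplying the rows with $\zeta_j<\bar\zeta$ by $\sqrt{1+\eta}$. Then $\Gamma_\eta^\top\diag(t)\Gamma_\eta=\sum_jw_jz_jz_j^\top$, where $|w_j|\leqslant18$ and, by \eqref{zeta},
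\[
\sum_jw_j\leqslant2-\|E\|/2-\eta n/4.
\]
Bernstein's inequality and a $\frac14$-net of the unit sphere of $\R^d$ \cite{Ver} give an absolute $K_0$ such that, with probability at least $1/2$,
\[
\Big\|\sum_jw_j(z_jz_j^\top-I)\Big\|\leqslant K_0\sqrt{nd},\qquad\|\Gamma_\eta\|^2\leqslant18n.
\]
On this event, \eqref{definite} holds on the range of $\Gamma_\eta$, provided that
\[
\|E\|/2+\eta n/4\geqslant K_1\sqrt{nd},\qquad K_1=K_0+20.
\]

Our assumption on $k$ implies $d\leqslant4c'\|E\|^2/n$ or $d\leqslant4c'\sqrt n$. In the first case, $\eta=0$ is sufficient for small $c'$. In the second case, take $\eta=4K_1\lambda\leqslant1$. The Kullback-Leibler divergence $\mathcal D$ of the law of $\Gamma_\eta$ from that of $\Gamma$ is at most $nd\eta^2/4\leqslant64K_1^2c'^2n$. An event of probability at least $1/2$ for $\Gamma_\eta$ has probability at least $\frac14e^{-2\mathcal D}$ for $\Gamma$. For small $c'$, this proves the claim about \eqref{definite}.

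The singular values of $G$ are independent of its kernel. By Lemma~\ref{sing}, $GG^\top\succeq I/(e^4n)$ with probability at least $1-1/e$. Further, $\det GG^\top$ is a product of independent variables $\chi^2_{d+1},\dots,\chi^2_n$, so $\Ex(\det GG^\top)^{-1}=(d-2)!/(n-2)!$. By Markov's inequality, with probability at least $1/2$ we have both
\begin{equation}\label{spec}
GG^\top\succeq\frac I{e^4n}\quad\text{and}\quad\det GG^\top\geqslant\frac{(n-2)!}{10\,(d-2)!}\geqslant(n/e)^me^{-o(n)}.
\end{equation}

Assume \eqref{definite} and \eqref{spec}, and split $H$ into blocks along $(\ker G)^\perp$ and $\ker G$. The first block is at least $I/(2e^4n)$, and its determinant is at least $(1-9e^4n^{-2})^n\det GG^\top\geqslant\frac12\det GG^\top$. Its Schur complement is at least $(\varepsilon\lambda-162e^4n\varepsilon^2)I\succeq\frac12\varepsilon\lambda I$. So $H\succ0$ and
\[
\det H\geqslant(n/e)^m(\varepsilon\lambda/2)^de^{-o(n)}.
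\]
The powers of $\varepsilon$ in \eqref{KR} cancel. Since $d\leqslant c'n$, we have $(\lambda/2)^d\geqslant e^{-n/100}$ for small $c'$. Collecting the factors, we obtain
\[
\frac1n\log\Ex\mathcal N\geqslant\frac12\log\frac{2\pi}e-\frac12\log\frac43-\frac18-\frac1{1000}-\frac2{100}-o(1)>\frac1{10}.
\]
This proves the last result.

\begin{theorem}\label{thmLow}
There are absolute constants $C,c',n_0>0$ such that in the real model, for $n\geqslant n_0$, $3\leqslant m<n$ and every fixed $E$ with $\|E\|\leqslant n/2$,
\[
\begin{aligned}
n-m\geqslant C\left(\sqrt n+\|E\|^2/n\right)&\quad\Longrightarrow\quad\Ex\mathcal N\leqslant e^{-n/2},\\
n-m\leqslant c'\left(\sqrt n+\|E\|^2/n\right)&\quad\Longrightarrow\quad\Ex\mathcal N\geqslant e^{n/10}.
\end{aligned}
\]
\end{theorem}

\begin{remark}
The second implication concerns the expectation only. We do not prove that spurious minima exist with high probability below the threshold.
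\end{remark}

\section*{Conclusion}

We have studied a nonlinear system for which the PL-condition is false, although gradient methods solve it in practice. For Gaussian coefficients, the condition becomes true at all points after the negative part of the Hessian is added, and its constant has the same order as in the linear case. This gives linear convergence to the level $O(\Delta^2/\mu)$ from any starting point, without knowledge of the noise level. It is enough to have of the order of $\sqrt n+\|E\|^2/n$ extra unknowns, and this is also the threshold for the expected number of spurious minima. Our constants are not optimized. Non-Gaussian coefficients, including the matrices with $AB^\top=0$ used in \cite{KSA}, remain open.

\end{document}
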